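\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\La}{\Lambda}
\newcommand{\sI}{\mathcal I}
\newcommand{\sM}{\mathcal M}
\newcommand{\sL}{\mathcal L}
\newcommand{\sB}{\mathcal B}
\newcommand{\sT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bsq}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\large\bf The Rate--Distortion Function of Randomly Rotated Quantizers,\\
and Its Attainment by Lattice Intersections}\\[1.5\baselineskip]
Claude. Autonomous unpublished manuscript\\[1.5\baselineskip]
{\bf ABSTRACT}
\end{center}

Consider a source with independent, identically distributed coordinates of finite variance and finite differential entropy. Take any quantizer in $\RR^n$, rotate it, and then choose the best reproduction points and the best entropy code. This paper determines the best tradeoff between rate and mean squared error for a typical rotation as $n\to\infty$. For every quantizer, and all but an exponentially small fraction of rotations, the tradeoff is asymptotically no better than the convex envelope of the curve obtained by adding Gaussian noise to one coordinate of the source. Conversely, every point of this curve is approached, on average over rotations, by rounding simultaneously to several congruent cubic lattices. Their number depends on the point and on the accuracy, but not on the dimension or the source. These lattice intersections generalize the description of $D_4$ as an intersection of three cubic lattices, and they are asymptotically optimal among all randomly rotated quantizers. Randomly rotated quantizers of growing dimension can reach Shannon's rate--distortion function at a positive rate if and only if the source is Gaussian.

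\section{Introduction}

A \emph{quantizer} is a Borel map $f$ from $\RR^n$ to a countable set, and its \emph{cells} are the level sets of $f$. A lattice $\La$ defines the quantizer $Q_\La$, which sends a point to the nearest lattice point. Sloane and Beferull-Lozano \cite{SB}, following \cite{BO}, studied the quantizer
\begin{equation}\label{int}
f(x)=\bigl(Q_{\La_1}(x),\ldots,Q_{\La_r}(x)\bigr)
\end{equation}
formed from several simple, congruent lattices. They hoped that it might throw light on quantization in high dimensions, and perhaps improve on lattice quantizers. Their examples in dimensions 2 to 4 were all worse than the cubic lattice.

How does \eqref{int} compare with other quantizers when $n$ is large? The answer depends on how closely a competitor may be tailored to the source. A lattice or a honeycomb is normally specified only up to congruence, without reference to the coordinate axes of the source, and many practical quantizers apply a random rotation on purpose \cite{Turbo}. So we fix the cells and consider a typical orientation. The reproduction points and the entropy code may depend on both the orientation and the source.

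Throughout, $X=(X_1,\ldots,X_n)$ has independent coordinates with a common law $P$. We assume that $P$ has mean $0$, variance $1$, and a density with finite differential entropy $h$. For $U\in O(n)$ the rate and the error are
\[
R(f,U)=\frac1n H\bigl(f(UX)\bigr),\qquad
D(f,U)=\frac1n\,\EE\bigl|X-\EE[X\mid f(UX)]\bigr|^2 .
\]
Their averages over Haar measure are written $\bar R(f)$ and $\bar D(f)$. With $N$ an independent standard normal variable, put
\[
\sI(s)=I(X_1;\sqrt s\,X_1+N),\qquad
\sM(s)=\EE\bigl(X_1-\EE[X_1\mid \sqrt s\,X_1+N]\bigr)^2,
\]
and $\sL(\lambda)=\min_{s\ge0}\{\sI(s)+\lambda\sM(s)\}$. The function $\sL$ specifies the lower convex envelope of the curve $(\sM(s),\sI(s))$. Our main result is a lower bound that applies to every quantizer.

\begin{theorem}\label{lower}
Let $\lambda,\epsilon>0$. There is a constant $c=c(P,\lambda,\epsilon)>0$ such that, for all sufficiently large $n$ and every quantizer $f$ in $\RR^n$,
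\[
R(f,U)+\lambda D(f,U)\ \ge\ \sL(\lambda)-\epsilon
\]
for all $U$ outside a set of Haar measure at most $e^{-cn}$.
\end{theorem}

The bound is attained by \eqref{int} with cubic lattices. The \emph{coherence} of orthonormal bases $\sB_1,\ldots,\sB_r$ is the largest value of $|\ip ab|$ with $a$ and $b$ in different bases.

\begin{theorem}\label{upper}
Let $s,\epsilon>0$. There are $r$ and $\Delta$, depending only on $s$ and $\epsilon$, with the following property. Let $\sB_1,\ldots,\sB_r$ be orthonormal bases of $\RR^n$ whose coherence tends to $0$ as $n\to\infty$, and let $\La_i$ be generated by $\Delta\sB_i$. Then, for every $P$ as above, the quantizer \eqref{int} satisfies
\[
\limsup_{n\to\infty}\bar R(f)\le\sI(s)+\epsilon,\qquad
\limsup_{n\to\infty}\bar D(f)\le\sM(s).
\]
\end{theorem}

For example, when $n$ is a power of $4$, the Kerdock code gives $n/2+1$ rational orthonormal bases with coherence $n^{-1/2}$ \cite{CCKS}. Any $r$ of them may be used, and $\La_1\cap\cdots\cap\La_r$ is then an $n$-dimensional lattice. For $n=4$ these are the three coordinate frames used for $D_4$ in \cite{SB}. In general dimensions, independent random bases have coherence tending to $0$.

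Let $R_P(D)$ denote Shannon's rate--distortion function of $P$.

\begin{corollary}\label{cor}
{\rm(i)} Given $\lambda,\epsilon>0$, one can choose $r$ and $\Delta$ so that the quantizer $f$ of Theorem~\ref{upper} has the following property for large $n$. For any other quantizer $f'$,
\[
R(f,U)+\lambda D(f,U)\le R(f',U)+\lambda D(f',U)+\epsilon
\]
outside a set of orientations of measure at most $\epsilon$.

{\rm(ii)} Let $0<D<1$. There is a sequence of quantizers with $n\to\infty$, $\bar D\to D$ and $\bar R\to R_P(D)$ if and only if $P$ is Gaussian.

{\rm(iii)} Given $\epsilon>0$, one can choose $r$ and $\Delta$ so that the quantizer of Theorem~\ref{upper} has $\bar D\le\epsilon$ and
$G:=\bar D\,e^{2(\bar R-h)}\le (2\pi e)^{-1}+\epsilon$ for large $n$.
\end{corollary}

The curve $(\sM,\sI)$ is known as the additive rate--distortion function \cite{OZ}. It has long been known to be achievable, by entropy-coded dithered quantization with good lattices \cite{Ziv,ZF} and by entropy-coded Gaussian codebooks \cite{KZ}; see also \cite{KR}. We know of no earlier converse. Shannon's theorem gives only $R_P(D)$, which by part (ii) is strictly smaller for every non-Gaussian $P$.

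The proof of Theorem~\ref{lower} shows that any observation of a randomly rotated vector acts on a single coordinate like additive Gaussian noise. Such ``decoupling'' was predicted for random linear channels in \cite{GV}. Rigorous forms are known for Gaussian matrices with coordinatewise output channels \cite{RP,BKMMZ}, and for rotationally invariant linear models under a high-temperature condition \cite{LFSW}. Here the observation is arbitrary. We borrow two devices: a small amount of side information to make overlaps concentrate \cite{Macris,Mont}, and the Gaussian limit of random projections \cite{DF}, which also plays a central role in \cite{RP}.

Theorem~\ref{upper} starts from the fact that very coarse scalar quantizers are efficient at rates near zero \cite{MN}. The schemes of \cite{NW,OEZ} reach positive rates by repeatedly quantizing a residual. In \eqref{int} there is no residual, since every lattice is applied to the original vector.

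Section 2 fixes notation. Sections 3 and 4 prove Theorem~\ref{lower}, and Section 5 proves Theorem~\ref{upper}. Section 6 proves the corollary and treats coordinates with different distributions. The final section contains some comments.

The order of limits should be noted. The number $G$ in part (iii) is the ratio used as a figure of merit in \cite{SB}, but there the dimension is fixed and the source is spread over many periods of the honeycomb. Here $n\to\infty$ first, and the lattices are coarse compared with the source. We make no claim about $G$ in the other order.

We end this section with the idea behind Theorem~\ref{lower}. The decoder knows the images $u_1,\ldots,u_n$ of the coordinate axes. We make it forget $k$ of them, where $1\ll k\ll n$, and keep only the subspace that they span. Let $v$ be the component of $UX$ in this subspace. For a forgotten axis, $X_j=\ip{u_j}{v}$ is a projection of $v$ in a nearly random direction, and random projections are Gaussian. So returning $u_j$ to the decoder amounts to showing it $X_j$ in Gaussian noise. Returning all the other axes supplies only $o(n)$ nats, which cannot affect a typical coordinate.

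\section{Notation}

Logarithms are natural. The standard normal law is $\gamma$, and
\[
p=\frac{dP}{d\gamma},\qquad \delta=\frac12\log(2\pi e)-h<\infty .
\]
Thus $\delta$ is the relative entropy of $P$ with respect to $\gamma$. The letters $N,N',N''$ denote standard normal variables independent of everything else. We write $\mmse(A\mid B)=\EE|A-\EE[A\mid B]|^2$, and $X_{<j}=(X_1,\ldots,X_{j-1})$. The norm $\|\cdot\|$ on measures is the $L^1$ total variation norm. Pinsker's inequality says that $\|\mu-\nu\|^2$ is at most twice the relative entropy.

The function $\sM$ is nonincreasing, with $\sM(0)=1$ and $\sM(s)\le1/(1+s)$. We have
\begin{equation}\label{immse}
\sI(s)=\frac12\int_0^s\sM(t)\,dt
= h\bigl(X_1+N/\sqrt s\bigr)+\frac12\log\frac{s}{2\pi e},
\end{equation}
where the first equality is from \cite{GSV}. We set $\sI(\infty)=\infty$ and $\sM(\infty)=0$.

\paragraph{Three standard facts.}
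(F1) Mutual information is lower semicontinuous under convergence in law.

(F2) Let $w$ be uniform on the unit sphere of $\RR^k$, with $k\to\infty$. Let $a_1,\ldots,a_d$ be vectors whose Gram matrix, divided by $k$, tends to $C$. Then $(\ip w{a_i})_i$ converges in law to the centered Gaussian vector with covariance $C$. If $|a|^2/k\to1$, the law of $\ip wa$ tends to $\gamma$ in total variation.

(F3) Consider random vectors of a fixed length, each of whose components lies in a Wiener chaos of fixed order. Suppose that the covariance matrices converge and that each component converges in law to a normal variable. Then the vectors converge in law to a Gaussian vector (Peccati and Tudor \cite{PT}).

\section{Forgetting a few axes}

We shall prove the following statement, in which $Y$ need not come from a quantizer.

\begin{theorem}\label{general}
For each $n$ in an infinite set, let $U$ be a random orthogonal matrix, independent of $X$, whose law has relative entropy $K=o(n)$ with respect to Haar measure. Let $Y$ be conditionally independent of $(X,U)$ given $V=UX$. Then there are a subsequence and a random variable $s\in[0,\infty]$ such that, along the subsequence,
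\[
\liminf\frac1n I(X;Y\mid U)\ge\EE\,\sI(s),\qquad
\liminf\frac1n\mmse(X\mid Y,U)\ge\EE\,\sM(s).
\]
\end{theorem}

\paragraph{Deduction of Theorem~\ref{lower}.}
Suppose that Theorem~\ref{lower} fails. Then there are quantizers $f_n$, for infinitely many $n$, whose exceptional sets have measure $e^{-o(n)}$. Let $U$ be Haar distributed conditionally on the exceptional set, so that $K=o(n)$, and let $Y=f_n(UX)$. Theorem~\ref{general} gives $\sL(\lambda)-\epsilon\ge\EE[\sI(s)+\lambda\sM(s)]\ge\sL(\lambda)$, a contradiction. \bsq

We now set up the proof of Theorem~\ref{general}. Let $u_1,\ldots,u_n$ be the columns of $U$, so that $V=\sum X_iu_i$. Permuting the columns at random changes neither quantity in the theorem and does not increase $K$. So we may assume that the pairs $(u_i,X_i)$ are exchangeable.

Let $K_m$ be the relative entropy of the law of
\[
\bigl(V,\ (u_i,X_i)_{i\le n-m}\bigr)
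\]
with respect to the law it would have if $U$ were Haar distributed. Then $K=K_0\ge K_1\ge\cdots\ge0$. Put $l=\lceil\sqrt{n(K+1)}\rceil$ and $k=\lfloor\sqrt{n/l}\rfloor$. Among $m=0,k,\ldots,(l-1)k$ there is a value with $K_m-K_{m+k}\le K/l$. Fix this value. Then
\begin{equation}\label{params}
k\to\infty,\qquad m+k=o(n),\qquad K_m-K_{m+k}\to0 .
\end{equation}

Let $n'=n-m-k+1$, and let $J$ be uniform on $\{1,\ldots,n'\}$ and independent of everything else. Put
\[
A=\{J\}\cup\{n'+1,\ldots,n-m\},\qquad
S=\operatorname{span}\{u_i:i\in A\},
\]
\[
v=\sum_{i\in A}X_iu_i,\qquad w=u_J,\qquad \xi=\ip wv .
\]
Thus $S$ has dimension $k$, the vector $v$ is the projection of $V$ on $S$, and $\xi=X_J$.

We give the decoder some side information. Let $B$ be an independent Brownian motion in $\RR^n$. Let $Z$ be the path $(t'V+B_{t'})_{0\le t'\le t}$, where $t\le k^{-1/2}$ will be chosen in Lemma~\ref{overlap}. What the decoder retains is
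\[
\Omega=\bigl(J,\ Y,\ Z,\ X_{<J},\ (u_i)_{i\le n',\,i\ne J},\ S\bigr).
\]

\begin{lemma}\label{chain}
We have
\[
n'\,I(X_J;\Omega,w)\le I(X;Y\mid U)+\frac{nt}2,\qquad
n'\,I(X_J;U\mid\Omega,w)\le(m+k)\delta .
\]
\end{lemma}

\paragraph{Proof.}
Let $F$ consist of $u_1,\ldots,u_{n'}$ and the span of $u_{n'+1},\ldots,u_{n-m}$. This is a function of $U$, and $(\Omega,w)$ is equivalent to $(J,Y,Z,X_{<J},F)$. Since $U,X_1,\ldots,X_n$ are independent,
\[
n'I(X_J;\Omega,w)\le\sum_{j=1}^nI(X_j;Y,Z,U,X_{<j})=I(X;Y,Z\mid U).
\]
The variables $Y$ and $Z$ are independent given $(X,U)$, and $I(X;Z\mid U)=n\sI(t)\le nt/2$. This proves the first inequality.

For the second, the chain rule and data processing give
\[
n'I(X_J;U\mid\Omega,w)=I(X_{\le n'};U\mid Y,Z,F)\le I(X_{\le n'},V;U\mid F)=I(V';U\mid F),
\]
where $V'=\sum_{i>n'}X_iu_i$. This vector lies in a subspace of dimension $n-n'$ determined by $F$, and $\EE[|V'|^2\mid F]=n-n'$. Within that subspace, $h(V'\mid F)\le\frac12(n-n')\log(2\pi e)$ and $h(V'\mid U)=(n-n')h$. \bsq

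Write $\bar v=\EE[v\mid\Omega]$, $q=|\bar v|^2/k$ and $\Sigma=\operatorname{Cov}(v\mid\Omega)$. Let $v'$ be a conditionally independent copy of $v$ given $\Omega$.

\begin{lemma}\label{overlap}
We can choose $t\le k^{-1/2}$ so that the Gram matrix of $(\bar v,\,v-\bar v,\,v'-\bar v)/\sqrt k$ differs from $\operatorname{diag}(q,1-q,1-q)$ by a matrix tending to $0$ in probability.
\end{lemma}

\paragraph{Proof.}
Let $e(t)=\mmse(v\mid\Omega)$, regarded as a function of $t$. It is nonincreasing, and $e(0)\le k$. Increasing $t$ by $\theta$ reveals, among other things, $\sqrt\theta\,v$ plus a new standard Gaussian vector in $S$. The best linear use of this observation leaves error covariance $\Sigma(1+\theta\Sigma)^{-1}$. Hence
\[
e(t)-e(t+\theta)\ge\theta\,\EE\tr\bigl[\Sigma^2(1+\theta\Sigma)^{-1}\bigr],
\]
and so $-e'(t)\ge\EE\tr\Sigma^2$ wherever $e$ is differentiable. Integrating over $[0,k^{-1/2}]$, we find a value of $t$ with $\EE\tr\Sigma^2\le k^{3/2}$.

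Given $\Omega$, the variable $\ip{v-\bar v}{v'-\bar v}/k$ has second moment $\tr\Sigma^2/k^2$. The variable $\ip{v-\bar v}{\bar v}/k$ has second moment at most $q(\tr\Sigma^2)^{1/2}/k$, and $\EE q\le1$. So both tend to $0$ in probability. Finally, $|v|^2/k=\sum_{i\in A}X_i^2/k\to1$ by the law of large numbers. \bsq

Let $\PP$ be the law of $(\Omega,v,w)$. Let $\PP_0$ be the law under which $(\Omega,v)$ has the same distribution but, given $(\Omega,v)$, the vector $w$ is uniform on the unit sphere of $S$.

\begin{lemma}\label{tilt}
If $\tilde p\ge0$ is bounded and continuous, then
\[
\limsup_{n\to\infty}\bigl\|\PP-\tilde p(\xi)\,\PP_0\bigr\|\le\int|p-\tilde p|\,d\gamma .
\]
\end{lemma}

\paragraph{Proof.}
Put $T_k=X_1^2+\cdots+X_k^2$. Let $a_v$ be the law of $X_1$ given $T_k=|v|^2$. Let $\nu_{S,v}$ be the law on unit vectors $w\in S$ that is invariant under orthogonal maps of $S$ fixing $v$, and under which $\ip wv$ has law $a_v$.

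Fix the value of $J$, and let $\Theta=(V,(u_i,X_i)_{i\le n',\,i\ne J})$. The pair $(\Theta,S)$ determines $v$. Suppose first that $U$ is Haar distributed. Given all the pairs $(u_i,X_i)$ with $i\notin A$, the $u_i$ with $i\in A$ form a uniformly random orthonormal basis of $S$. The vector $V$ depends on the pairs with $i\in A$ only through $v$. Therefore the law of $w$ given $(\Theta,S)$ is $\nu_{S,v}$.

Now take the actual law of $U$. By exchangeability and data processing, its relative entropy with respect to the Haar case is at most $K_m$ on $(\Theta,S,w)$ and at least $K_{m+k}$ on $(\Theta,S)$. By the chain rule, \eqref{params} and Pinsker's inequality, the law of $w$ given $(\Theta,S)$ is within expected distance $o(1)$ of $\nu_{S,v}$. Since $\Theta$ contains $V$, further conditioning on $(Y,Z)$ does not change this law. By convexity, the law of $w$ given $(\Omega,v)$ is also within expected distance $o(1)$ of $\nu_{S,v}$.

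Let $b_v$ be the law of $\ip wv$ for uniform $w$. The measure $\nu_{S,v}$ and the uniform measure weighted by $\tilde p(\ip wv)$ are both invariant under the stabilizer of $v$. Their distance is therefore
\[
\|a_v-\tilde p\,b_v\|\le\|a_v-P\|+\int|p-\tilde p|\,d\gamma+(\sup\tilde p)\,\|\gamma-b_v\| .
\]
The expectation of the last term tends to $0$ by (F2). By Pinsker's inequality it remains to show that $I(X_1;T_k)\to0$.

We have $I(X_1;T_k)=h(T_k)-h(T_{k-1})$, and this is nonincreasing in $k$ by data processing. It is therefore at most $(h(T_k)-h(T_1))/(k-1)$. Now $h(T_k)\le\log(ek)$, since $T_k\ge0$ has mean $k$. Also $h(T_1)\ge h+\EE\log|X_1|$. The last expectation is finite, because the variational formula for relative entropy gives $\EE\log|X_1|^{-1/2}\le\delta+\log\EE|N|^{-1/2}$. \bsq

\section{The channel seen by one coordinate}

We now complete the proof of Theorem~\ref{general}. Pass to a subsequence along which $q$ converges in law. By Lemma~\ref{overlap} the limit $q_*$ takes values in $[0,1]$.

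\paragraph{The limit under $\PP_0$.}
Put $\eta=\ip w{\bar v}$ and $\xi'=\ip w{v'}$. By Lemma~\ref{overlap} and (F2), under $\PP_0$ the vector $(q,\eta,\xi,\xi')$ converges in law to $(q_*,\eta_*,\xi_*,\xi'_*)$, where
\[
\eta_*=\sqrt{q_*}\,N'',\qquad
\xi_*=\eta_*+\sqrt{1-q_*}\,N,\qquad
\xi'_*=\eta_*+\sqrt{1-q_*}\,N'.
\]
For a bounded continuous function $\phi$ and real numbers $\eta$ and $q$, define
\[
\sT\phi(\eta,q)=\EE\,\phi\bigl(\eta+\sqrt{(1-q)_+}\,N\bigr).
\]
This is again bounded and continuous. Under $\PP_0$ the variables $\xi$ and $\xi'$ are independent and identically distributed given $(\Omega,w)$. Hence
\begin{equation}\label{clt}
\EE_0\bigl(\EE_0[\phi(\xi)\mid\Omega,w]-\sT\phi(\eta,q)\bigr)^2
=\EE_0\bigl[(\phi(\xi)-\sT\phi(\eta,q))(\phi(\xi')-\sT\phi(\eta,q))\bigr]\to0 .
\end{equation}

In the limit, $\xi_*$ is standard normal and independent of $q_*$. Given both, $\eta_*$ is normal with mean $q_*\xi_*$ and variance $q_*(1-q_*)$. Weighting this law by $p(\xi_*)$ therefore gives the law of $(q_*,\eta_{**},X_*)$, where $X_*$ has law $P$, is independent of $q_*$, and
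\[
\eta_{**}=q_*X_*+\sqrt{q_*(1-q_*)}\,N .
\]
This is the Gaussian channel with signal-to-noise ratio
\[
s=\frac{q_*}{1-q_*}\in[0,\infty].
\]

\paragraph{The rate.}
The integral in Lemma~\ref{tilt} can be made arbitrarily small. So under $\PP$ the vector $(q,\eta,X_J)$ converges in law to $(q_*,\eta_{**},X_*)$. Since $(\eta,q)$ is a function of $(\Omega,w)$, Lemma~\ref{chain} and (F1) give
\[
\liminf\frac1nI(X;Y\mid U)\ge\liminf I(X_J;\eta,q)\ge I(X_*;\eta_{**},q_*)=\EE\,\sI(s).
\]

\paragraph{The error.}
Let $\phi(x)=\max(-L,\min(x,L))$. This function is $1$-Lipschitz, and $(\Omega,w,U)$ contains $(Y,U)$. Hence
\[
\frac1n\mmse(X\mid Y,U)\ge\frac{n'}n\mmse(\phi(X_J)\mid\Omega,w,U).
\]
By Pinsker's inequality, omitting $U$ increases the last $\mmse$ by at most $2L^2I(X_J;U\mid\Omega,w)$. This tends to $0$ by Lemma~\ref{chain} and \eqref{params}.

Let $\hat\phi=\EE[\phi(X_J)\mid\Omega,w]$, a function of $(\Omega,w)$ with values in $[-L,L]$. Choose $\tilde p$ as in Lemma~\ref{tilt}, with $\int|p-\tilde p|\,d\gamma\le\epsilon$. Then
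\[
\EE(\phi(X_J)-\hat\phi)^2\ge\EE_0\bigl[\tilde p(\xi)(\phi(\xi)-\hat\phi)^2\bigr]-4L^2\epsilon-o(1).
\]
Expand the square, and apply \eqref{clt} to $\tilde p$, $\tilde p\phi$ and $\tilde p\phi^2$. The expectation on the right is then at least $\EE_0\Phi(\eta,q)-o(1)$, where
\[
\Phi(\eta,q)=\min_{|c|\le L}\sT\bigl(\tilde p\,(\phi-c)^2\bigr)(\eta,q).
\]
The function $\Phi$ is bounded and continuous, so $\EE_0\Phi(\eta,q)\to\EE\,\Phi(\eta_*,q_*)$. This limit is the least value of $\EE[\tilde p(\xi_*)(\phi(\xi_*)-c)^2]$ over functions $c=c(\eta_*,q_*)$ with values in $[-L,L]$. Replacing $\tilde p$ by $p$ changes it by at most $4L^2\epsilon$. Therefore
\[
\liminf\frac1n\mmse(X\mid Y,U)\ge\mmse(\phi(X_*)\mid\eta_{**},q_*)-8L^2\epsilon .
\]
Let $\epsilon\to0$ and then $L\to\infty$. The right side tends to $\mmse(X_*\mid\eta_{**},q_*)=\EE\,\sM(s)$. This proves Theorem~\ref{general}. \bsq

\section{Intersections of cubic lattices}

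In this section $U$ is Haar distributed, $V=UX$, and $\mu\to0$ is the coherence of the bases. The numbers $r$ and $\Delta$ stay fixed until the last step.

Let $\ell(z)$ be the integer nearest to $z/\Delta$, and put
\[
\alpha=\EE[N\ell(N)],\qquad g(z)=\ell(z)-\alpha z,\qquad \beta^2=\EE\,g(N)^2,
\]
\[
\sigma=\frac{\alpha^2}{\beta^2},\qquad
\kappa=\frac{\alpha^2}{\EE\,\ell(N)^2}=\frac\sigma{1+\sigma},\qquad
H_0=H(\ell(N)).
\]
Then $Q_{\La_i}(x)/\Delta=\alpha x+W_i(x)$, where $W_i(x)=\sum_{a\in\sB_i}g(\ip ax)\,a$. We call $Q_{\La_i}(V)$ the $i$th \emph{description}. The first $j$ descriptions determine the vector
\begin{equation}\label{sum}
\sqrt{j\sigma}\,V+\Xi_j(V),\qquad\text{where}\quad \Xi_j=\frac1{\beta\sqrt j}\sum_{i\le j}W_i .
\end{equation}
We first show that $\Xi_j(V)$ behaves like independent Gaussian noise.

\begin{lemma}\label{noise}
For $1\le j\le r$, we have $|\Xi_j(V)|^2/n\to1$ and $\ip{\Xi_j(V)}V/n\to0$ in probability. If $j<r$ and $b$ is chosen uniformly from $\sB_{j+1}$, then $(\ip bV,\ip b{\Xi_j(V)})$ converges in law to $(N,N')$.
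\end{lemma}

\paragraph{Proof.}
The vector $V$ is spherically symmetric, so we may write $V=|X|\,\Gamma/|\Gamma|$ with $\Gamma$ a standard Gaussian vector independent of $|X|$. Then $\EE|V-\Gamma|^2=o(n)$. The function $g$ has linear growth and is continuous almost everywhere, so
\[
\EE|W_i(V)-W_i(\Gamma)|^2=n\,\EE\bigl(g(V_1)-g(\Gamma_1)\bigr)^2=o(n).
\]
We may therefore replace $V$ by $\Gamma$, and we write $W_i$ for $W_i(\Gamma)$.

Expand $g=\sum_dc_d\mathrm{He}_d$ in normalized Hermite polynomials. Only odd $d\ge3$ occur, and $\sum c_d^2=\beta^2$. By the law of large numbers, $|W_i|^2/n\to\beta^2$ and $\ip{W_i}\Gamma/n\to0$. For $i\ne i'$,
\[
0\le\EE\ip{W_i}{W_{i'}}=\sum_{a\in\sB_i,\ a'\in\sB_{i'}}\ \sum_dc_d^2\ip a{a'}^{d+1}\le\beta^2\mu^2n .
\]
If $g$ is replaced by a Lipschitz function, the Gaussian Poincar\'e inequality shows that this inner product has variance $O(n)$. Approximating $g$ in $L^2(\gamma)$ by Lipschitz functions, we obtain $\ip{W_i}{W_{i'}}/n\to0$ in probability. This proves the first assertion.

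For the second, take any sequence of vectors $b\in\sB_{j+1}$. For $i\le j$ we have $\ip b{W_i}=\sum_dc_dF_{i,d}$, where
\[
F_{i,d}=\sum_{a\in\sB_i}\ip ab\,\mathrm{He}_d(\ip a\Gamma)
\]
lies in the $d$th Wiener chaos. Each $F_{i,d}$ is a weighted sum of independent, identically distributed variables. The weights are at most $\mu$ in absolute value and their squares sum to $1$, so $F_{i,d}$ converges in law to $N$.

Different chaoses are orthogonal. For $i\ne i'$ the covariance of $F_{i,d}$ and $F_{i',d}$ is $\sum_{a,a'}\ip ab\ip{a'}b\ip a{a'}^d$. The matrix $(\ip a{a'}^d)$ has absolute row and column sums at most $\mu^{d-2}$, so this covariance is at most $\mu$ in absolute value. By (F3), $\ip b\Gamma$ and any finite set of the $F_{i,d}$ converge jointly to independent standard normal variables. The terms with $d>d_0$ in $\ip b{W_i}$ have total variance $\sum_{d>d_0}c_d^2$, whatever the value of $n$, so they can be neglected as $d_0\to\infty$. \bsq

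\begin{lemma}\label{predict}
Let $1\le j\le r$ and $d>\sM(j\sigma)$. There is an estimate $\hat X$, depending only on $U$ and the first $j$ descriptions, with $\limsup\frac1n\EE|X-\hat X|^2\le d$. If $j<r$ and $b$ is chosen uniformly from $\sB_{j+1}$, then $(\ip bV,\ip b{U\hat X})$ converges in law to a centered Gaussian pair.
\end{lemma}

\paragraph{Proof.}
Put $\Xi=U^{T}\Xi_j(V)$. Replacing $U$ by $UO$, where $O$ is orthogonal and fixes $X$, leaves $V$ unchanged. So, given $X$, the law of $\Xi$ is invariant under all such $O$. Together with Lemma~\ref{noise}, this lets us couple $\Xi$ with a standard Gaussian vector $\Gamma'$, independent of $X$, so that $|\Xi-\Gamma'|^2/n\to0$ in probability. (Give their components orthogonal to $X$ the same direction.)

Choose a bounded Lipschitz function $\psi$ with $\EE(X_1-\psi(\sqrt{j\sigma}X_1+N))^2\le d$. Let $\hat X$ be obtained by applying $\psi$ to each coordinate of $\sqrt{j\sigma}X+\Xi$. This vector is known to the decoder, by \eqref{sum}. By the coupling and the law of large numbers, the Gram matrix of $(X,\Xi,\hat X)/\sqrt n$ converges in probability to a constant matrix. Since $|X-\hat X|^2/n$ is uniformly integrable, the bound on the error follows.

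Write $\hat X=c_1X+c_2\Xi+X^\perp$, with $X^\perp$ orthogonal to $X$ and $\Xi$. Then $c_1$, $c_2$ and $|X^\perp|/\sqrt n$ converge in probability to constants, and
\[
U\hat X=c_1V+c_2\,\Xi_j(V)+UX^\perp .
\]
Given $(X,V)$, the law of $U$ is unchanged by left multiplication by an orthogonal map fixing $V$ and $\Xi_j(V)$. Such a multiplication also leaves $\Xi$ and $X^\perp$ unchanged. Hence, given $(X,V,\Xi)$, the vector $UX^\perp$ is uniform on a sphere in the orthogonal complement of $V$ and $\Xi_j(V)$.

The projection of $b$ on the span of these two vectors has mean squared length at most $2/n$. By (F2), $\ip b{UX^\perp}$ is therefore asymptotically normal and independent of $(\ip bV,\ip b{\Xi_j(V)})$. Lemma~\ref{noise} completes the proof. \bsq

\paragraph{Proof of Theorem~\ref{upper}.}
Lemma~\ref{predict} with $j=r$ gives $\limsup\bar D\le\sM(r\sigma)$.

For the rate, let $1\le j<r$, and take $\hat X$ and $b$ as in that lemma. The entropy of description $j+1$, given $U$ and the earlier descriptions, is at most
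\[
n\,H\bigl(\ell(\ip bV)\bigm|\ip b{U\hat X}\bigr).
\]
Let $(Z_1,Z_2)$ be the limiting Gaussian pair. Then $Z_1$ is standard, and $\EE(Z_1-Z_2)^2\le d$ by Fatou's lemma. So the squared correlation $\rho^2$ of the pair is at least $1-d$. (We put $\rho=0$ if $Z_2=0$.)

The integer variables $\ell(\ip bV)$ converge in law and have bounded second moments, so their entropies tend to $H_0$. By (F1), the entropy per coordinate of description $j+1$ is asymptotically at most $H_0-I(\ell(Z_1);Z_2)$. The relative entropy of a law with respect to $\gamma$ is at least half the square of its mean. Applying this to the normalized $Z_2$ given $\ell(Z_1)$, and then using the Cauchy--Schwarz inequality, we get
\[
I(\ell(Z_1);Z_2)\ge\frac{\rho^2}2\,\EE\bigl(\EE[Z_1\mid\ell(Z_1)]\bigr)^2\ge\frac{\kappa}2(1-d).
\]
Now let $d$ decrease to $\sM(j\sigma)$. The first description contributes at most $H_0$, which is the same bound with $j=0$. Summing over $j$, and using $\kappa\le\sigma$, the monotonicity of $\sM$ and \eqref{immse}, we find
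\begin{equation}\label{rate}
\limsup\bar R\le r\Bigl(H_0-\frac\kappa2\Bigr)+\frac\kappa2\sum_{j=0}^{r-1}\sM(j\sigma)
\le\sI(r\sigma)+\frac\sigma2+r\Bigl(H_0-\frac\kappa2\Bigr).
\end{equation}

It remains to choose $\Delta$. Put $\tau=\Delta/2$ and $\theta=\Pr(|N|>\tau)$. As $\tau\to\infty$, the usual tail estimates give
\[
\log\frac1\theta=\frac{\tau^2}2+\log\tau+O(1),\qquad
\alpha=\theta\bigl(\tau+O(\tau^{-1})\bigr),\qquad
\EE\,\ell(N)^2=\theta\bigl(1+O(e^{-4\tau^2})\bigr).
\]
Hence $H_0=\theta(\tau^2/2+\log\tau+O(1))$, while $\kappa$ and $\sigma$ are both $\theta(\tau^2+O(1))$. Thus
\[
H_0-\frac\kappa2=\sigma\cdot O\Bigl(\frac{\log\tau}{\tau^2}\Bigr).
\]
Since $\sigma$ is continuous in $\tau$ and tends to $0$, there are arbitrarily large $\tau$ for which $r=s/\sigma$ is an integer. For large enough such $\tau$, the last two terms of \eqref{rate} add up to less than $\epsilon$. This choice does not involve $P$. \bsq

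\section{Consequences}

\paragraph{Proof of Corollary~\ref{cor}.}
(i) Let $\epsilon'>0$, and write $F(U)=R(f,U)+\lambda D(f,U)\ge0$. By Theorem~\ref{upper} we can arrange that $\EE F\le\sL(\lambda)+\epsilon'$ for large $n$. By Theorem~\ref{lower}, $F\ge\sL(\lambda)-\epsilon'$ with probability $1-o(1)$. So $\EE(F-\sL(\lambda)+\epsilon')_+\le2\epsilon'+o(1)$. Take $\epsilon'$ small, apply Markov's inequality, and apply Theorem~\ref{lower} to $f'$.

(ii) For Gaussian $P$ the curve $(\sM,\sI)$ is the graph of $R_P$. So Theorem~\ref{upper} and Shannon's converse give the required sequence.

Conversely, suppose such a sequence exists. Choose $\lambda>0$ so that $D$ minimizes $R_P(D')+\lambda D'$, and call the minimum $L_0$. Theorem~\ref{general} gives a random $s$ with $\EE\,\sI(s)\le R_P(D)$ and $\EE\,\sM(s)\le D$. Since $\sI(s)+\lambda\sM(s)\ge L_0$ always, equality holds almost surely. Since $D<1$, it holds for some fixed $s$ with $0<s<\infty$.

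For this $s$, let $\pi$ be the density of $T=\sqrt sX_1+N$, and let $\psi(t)=\EE[X_1\mid T=t]$. Over all conditional densities $\pi(t\mid x)$, consider
\[
\iint\Bigl[\log\frac{\pi(t\mid x)}{\pi(t)}+\lambda(x-\psi(t))^2\Bigr]\pi(t\mid x)\,dt\,P(dx).
\]
This is always at least $L_0$, and the Gaussian channel makes it equal to $L_0$. By the Gibbs variational principle, the minimizer is proportional to $\pi(t)e^{-\lambda(x-\psi(t))^2}$ for $P$-almost every $x$. Thus
\[
e^{-(t-\sqrt s\,x)^2/2}=c(x)\,\pi(t)\,e^{-\lambda(x-\psi(t))^2}.
\]
Dividing the identities for two values of $x$ shows that $\psi$ is affine. But $\sqrt s\,\psi(t)=t+\pi'(t)/\pi(t)$, so $\pi$ is a Gaussian density. Taking characteristic functions, we see that $P$ is Gaussian.

(iii) By \eqref{immse} and $\sM(s)\le1/s$,
\[
2\pi e\,\sM(s)\,e^{2(\sI(s)-h)}\le\exp\bigl(2h(X_1+N/\sqrt s)-2h\bigr).
\]
The right side tends to $1$ as $s\to\infty$, by lower semicontinuity of relative entropy with respect to $\gamma$. Now apply Theorem~\ref{upper} with $s$ large. \bsq

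\paragraph{Coordinates with different distributions.}
Let $(X_i,C_i)$ be independent, identically distributed pairs. Suppose that $X_i$ has law $P$, that the label $C_i$ takes finitely many values, and that $\EE[X_i\mid C_i]=0$. The labels $C=(C_1,\ldots,C_n)$ are known to the entropy coder and the decoder, but the cells do not depend on them. Condition the rate and the error on $C$, and condition $\sI$ and $\sM$ on $C_1$.

\begin{theorem}
Theorems~\ref{lower} and \ref{upper} hold with these definitions.
\end{theorem}

\paragraph{Proof.}
In Section 3, attach $C_i$ to each pair $(u_i,X_i)$, and add to $\Omega$ the labels $C_i$ with $i\le n'$, $i\ne J$. The proof of Lemma~\ref{chain} now gives
\[
n'I(X_J;\Omega,w\mid C_J)\le I(X;Y\mid U,C)+\frac{nt}2,
\]
\[
n'I(X_J;U,C\mid\Omega,w,C_J)\le(m+k)\bigl(\delta+I(X_1;C_1)\bigr).
\]
Lemmas~\ref{overlap} and \ref{tilt} are unchanged. Given $X_J$, the label $C_J$ is independent of $(\Omega,v,w)$. Also the $\PP_0$-law of $\xi$ tends to $\gamma$ in total variation. So Lemma~\ref{tilt} holds as well for the restriction of $\PP$ to $\{C_J=c\}$, with $p(x)$ replaced by $p(x)\Pr(C_1=c\mid X_1=x)$. Apply Section 4 to each $c$, with the same $q_*$, and add the results.

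In Section 5, let $\psi$ depend on the label of the coordinate, and condition on $C$ wherever we conditioned on $X$. \bsq

For example, suppose that given its label $X_i$ is normal with variance $\varsigma^2=\varsigma^2(C_i)>0$. Then the curve is
\[
\sI(s)=\frac12\,\EE\log(1+s\varsigma^2),\qquad \sM(s)=\EE\,\frac{\varsigma^2}{1+s\varsigma^2}.
\]
For quantizers in a typical orientation, this takes the place of reverse water-filling.

\section{Conclusions and comments}

For a typical orientation in high dimensions, no choice of cells improves on an intersection of cubic lattices, in the sense of Corollary~\ref{cor}(i). The construction also tolerates the loss of descriptions, which was another motive in \cite{SB}. Inequality \eqref{rate} applies to any $j$ of the $r$ lattices, so their joint entropy and their error approach the point $(\sM(js/r),\sI(js/r))$ of the same curve. The price is the number of lattices: in our proof $r$ grows at least exponentially in $1/\epsilon$.

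Theorem~\ref{general} also covers quantized random measurements. Let $M$ be a Gaussian matrix with $n$ columns and any number of rows. We may write $M=M_0U$, with $U$ Haar distributed and independent of $M_0$. Taking $Y=(M_0,f(M_0UX))$ shows that no quantizer $f$ of the measurements $MX$, chosen independently of $M$, can asymptotically beat the convex envelope of $(\sM,\sI)$.

The exceptional set in Theorem~\ref{lower} cannot be removed when $P$ is not Gaussian, because a quantizer designed for one orientation can approach $R_P(D)$. We do not know whether an intersection of cubic lattices can do this for a non-Gaussian source. Our proof gives no explicit value for the constant $c$. It also uses the finiteness of $h$ in Lemmas~\ref{chain} and \ref{tilt}, so the lower bound remains open for sources with atoms.

\end{document}
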